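# On the price of forgetting in projective-simulation-based reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projective simulation agent forgets: at every time step, its memory is damped towards an equilibrium value. This keeps the agent adaptive, but it also prevents the policy from converging, and the existing convergence proof for the model therefore switches the damping off. In this paper, we ask how much reward the damping costs. We consider episodic Markov decision processes in which every policy terminates and the optimal behavior is unique, with an arbitrary discount factor. We prove that the long-run performance becomes optimal as the damping rate $\gamma$ tends to zero, and we determine the loss exactly to first order. Every wrong action available along the optimal trajectories costs the same amount $\gamma h^{\rm eq}$ per time step, whatever its rewards and wherever it leads. The result depends on the fluctuations of the memory: the mean-field equation of the same agent can have a stable suboptimal equilibrium at arbitrarily weak damping.

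## I. Introduction

Projective simulation (PS) is a physically motivated model of a learning agent [1]. In its basic form, the agent attaches a weight to each state-action pair and chooses actions with probabilities proportional to these weights. Rewards strengthen recently used pairs, while a damping term pulls all weights back to an equilibrium value. Damping keeps the weights finite, as an embodied agent requires, and allows the agent to adapt when its environment changes [2].

Boyajian et al. [3] proved that a variant of PS converges to the optimal policy of an episodic Markov decision process (MDP) for discount factors below $1/3$. Their variant has no damping and normalizes the weights, which makes it a first-visit Monte Carlo method. For such methods, Delattre and Fournier [4] have since reached all discount factors below $1/2$, while Oliviers and Vinnicombe [5] have found counterexamples for Monte Carlo exploring starts. Unnormalized weights without damping are known to find the best action in a single decision [6] and shortest paths in a graph [7].

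Less is known when the damping is kept. Refs. [1, 2] approximate the asymptotic efficiency in a one-step game with one rewarded action per percept, by replacing the weights with their ensemble averages. For a related model with a single decision, Xu and Yun [8] obtain the limiting steady-state choice probabilities as the memory span diverges. Sequential tasks present a difficulty that is absent there. An agent that has settled on a mediocre route visits the alternatives about once per memory span. Reducing the damping lengthens this span, but makes the visits rarer by the same factor. It is therefore unclear whether weak damping is a small perturbation at all.

In this work, we show that it is, and we compute its effect. Without discounting, the reward lost per time step is, to first order,

$$\gamma\,h^{\rm eq}\times(\text{number of wrong actions at the states that the optimal policy visits}).$$

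The values of the rewards and transition probabilities drop out, as does the entire part of the MDP that the optimal policy avoids. To our knowledge, neither this law nor optimality in the limit of weak damping has been established before for multi-step tasks.

The cancellation behind the law is known in population genetics as the Haldane–Muller principle: the fitness lost to a recurrent harmful mutation depends on the mutation rate and not on its harmfulness [9]. Most of our work goes into showing that the agent spends its time near the optimum, where this cancellation applies. For that we compare the cost of entering a region with the cost of leaving it, as in the theory of small random perturbations [10]. We also use the idea that multiplicative policy updates improve all state values at once, which is familiar from natural policy gradient methods [11, 12].

Sections II and III introduce the environment and the agent. Section IV states the theorem, compares it with the mean-field approximation, and gives the core of the proof. The estimates used there are proved in the Appendices.

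## II. Markov Decision Processes

### A. Episodes and returns

Let $\mathcal S$ be a set of $n_s$ non-terminal states and $\mathcal A$ a set of $n_a\ge2$ actions, both finite. We call $e=(s,a)$ an *edge*. Each episode starts in a state $S_0$ drawn independently from a fixed distribution. States that can never be reached are discarded.

At time $t$ of an episode, the agent selects an edge $e_t=(S_t,A_t)$. The environment returns a reward $\lambda_{t+1}$ and a state $S_{t+1}$, whose joint law depends only on $e_t$. The episode ends at the time $T$ at which a terminal state is reached. For a discount factor $\rho\in[0,1]$, the return is

$$G_t=\sum_{j=t}^{T-1}\rho^{\,j-t}\lambda_{j+1}.$$

We say that *every policy terminates* if each stationary deterministic policy reaches a terminal state with probability one from each state. We assume this throughout. The MDP may contain cycles, and $T$ may be unbounded.

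### B. Value functions and deviations

We write $v_\pi,q_\pi$ for the value functions of a stationary policy $\pi$, and $v_*,q_*$ for the optimal ones. Under any history-dependent strategy, the conditional mean of $G_t$ given the past and $e_t=e$ is at most $q_*(e)$. We also use the performance difference identity [13],

$$v_{\pi'}(s')-v_\pi(s')=\sum_s\Gamma_{\pi'}(s',s)\sum_a\pi'(a|s)\,[q_\pi(s,a)-v_\pi(s)].\tag{1}$$

Here $\Gamma_\pi=(I-\rho P_\pi)^{-1}$, where $P_\pi$ is the substochastic transition matrix on $\mathcal S$. The entries of $\Gamma_\pi$ are non-negative, bounded, and Lipschitz in $\pi$.

Fix a deterministic optimal policy $\pi_*$, with law $\Pr_*$, and define

$$\mu_\rho(s)=\sum_{t\ge0}\rho^t\,{\Pr}_*(S_t=s),\qquad \mu(s)=\mu_1(s),\qquad \bar T=\sum_s\mu(s).$$

Thus $\bar T$ is the mean length of an optimal episode. The states that $\pi_*$ visits, and the *deviations* available there, form the sets

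$$\mathcal S_*=\{s:\mu(s)>0\},\qquad \mathcal D=\{(s,a):s\in\mathcal S_*,\ a\ne\pi_*(s)\}.$$

## III. Projective Simulation

We consider the two-layer PS agent with the linear policy, the standard $h$-value update, and the accumulating glow of Ref. [3]. Writing $b=h^{\rm eq}>0$, its rules are

$$\begin{aligned}
\pi^{(t)}(a|s)&=h^{(t)}(s,a)/H^{(t)}(s),\qquad H^{(t)}(s)=\textstyle\sum_a h^{(t)}(s,a),\\
g^{(t)}(e)&=(1-\eta)\,g^{(t-1)}(e)+\mathbf 1\{e_t=e\},\\
h^{(t+1)}(e)&=h^{(t)}(e)-\gamma\,[h^{(t)}(e)-b]+g^{(t)}(e)\lambda_{t+1}.
\end{aligned}\tag{2}$$

The glow is reset to zero between episodes, and we set $1-\eta=\rho$. The policy changes at every time step. If no state can recur within an episode, then accumulating, replacing and first-visit glow coincide, and our results cover all three.

We denote by $h_m$ the $h$-values at the start of episode $m=0,1,\dots$. They form a Markov chain. When discussing a single episode, we write $h$ and $h'$ for the values at its start and end, and $\pi(e)=\pi(a|s)$ for the policy at its start. We put $\|h\|=\sum_eh(e)$.

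For each episode and each edge $e=(s,a)$, define

$$N(e)=\sum_{t<T}\mathbf 1\{e_t=e\},\qquad X(e)=\sum_{t<T}\mathbf 1\{e_t=e\}\,G_t,\qquad W(e)=\sum_{t<T}h^{(t)}(e).$$

Exchanging the order of summation gives $X(e)=\sum_{t<T}g^{(t)}(e)\lambda_{t+1}$. Hence we have the balance equation

$$h'(e)-h(e)=X(e)-\gamma W(e)+\gamma bT.\tag{3}$$

Finally, the *shortfall* $Z(e)=v_*(s)N(e)-X(e)$ measures how far the returns that follow $e$ fall below the optimal value of $s$.

## IV. The price of forgetting in episodic MDPs

### A. Equal loss for every deviation

For a quantity $F$ defined in each episode, let $\langle F\rangle=M^{-1}\sum_{m<M}\mathrm E\,F_m$ be its mean over the first $M$ episodes.

**Theorem 1.** *Fix $h^{\rm eq}>0$ and a finite episodic MDP with discount factor $\rho=1-\eta\in[0,1]$, such that*

1. *the rewards lie in $[0,1]$,*
2. *every policy terminates,*
3. *$q_*(s,a)<v_*(s)$ for all $(s,a)\in\mathcal D$.*

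*Then, as $\gamma\to0$, the agent (2) satisfies $\langle T\rangle\to\bar T$,*

$$\frac{\langle Z(e)\rangle}{\langle T\rangle}=(1+o(1))\,\gamma h^{\rm eq}\qquad\text{for every }e\in\mathcal D,\tag{4}$$

*and*

$$\frac{\langle v_*(S_0)-G_0\rangle}{\langle T\rangle}=(1+o(1))\,\gamma h^{\rm eq}\,(n_a-1)\sum_{s\in\mathcal S_*}\frac{\mu_\rho(s)}{\mu(s)}.\tag{5}$$

*These statements are uniform over all initial values with $h_0(e)\ge h^{\rm eq}$ and $\|h_0\|\le\gamma^{-2}$, and over all $M\ge\exp[\ln^{\kappa}(1/\gamma)]$, where $\kappa=20n_s+29$.*

For $\rho=1$, the right-hand side of Eq. (5) is $(1+o(1))\gamma h^{\rm eq}|\mathcal D|$, as announced in the Introduction. Condition 3 says that the optimal behavior is unique. Ties outside $\mathcal S_*$ are allowed. Since the natural size of the $h$-values is $1/\gamma$, the admissible initial values include those of an agent trained in a different environment. The $o(1)$ terms depend on the MDP.

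Since $[v_*(s)-q_*(e)]\langle N(e)\rangle\le\langle Z(e)\rangle\le v_*(s)\langle N(e)\rangle$, Eq. (4) also shows that each deviation occurs with a frequency of exact order $\gamma$.

As a check, consider the one-step invasion game with $n_s$ percepts and reward $\lambda$. The approximation of Ref. [2] gives the rewarded edges a weight close to $\lambda/(n_s\gamma)$. This corresponds to a loss of $\gamma n_s(n_a-1)$ per step, in agreement with Eq. (5) for $h^{\rm eq}=1$.

### B. Failure of the mean-field approximation

In multi-step tasks, the same kind of approximation can fail. Replacing the change over an episode with its leading-order mean under the current policy gives

$$\frac{dh(s,a)}{dm}=N_\pi(s)\,\pi(a|s)\,q_\pi(s,a)-\gamma T_\pi\,[h(s,a)-b],\tag{6}$$

where $N_\pi(s)$ is the mean number of visits to $s$ and $T_\pi$ is the mean episode length.

**Proposition 2.** *There is a two-state MDP satisfying the conditions of Theorem 1, with $\rho=b=1$ and optimal value $1$, for which Eq. (6) has, for all small $\gamma$, an asymptotically stable equilibrium of value $9/10+O(\gamma)$.*

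*Proof.* Episodes start in $s_0$. There, action $a_1$ ends the episode with reward $9/10$, action $a_2$ leads to $s_1$ without reward, and $a_3$ ends the episode without reward. In $s_1$, every action ends the episode, with reward $1$ for $a_1$ and $0$ otherwise.

Use the time variable $\gamma m$. The three edges that are never rewarded relax to $1$, and they contribute a triangular block with eigenvalues $-T_\pi$ to the Jacobian. Put $x=\gamma h(s_0,a_1)$, $u_0=h(s_0,a_2)$ and $u_1=h(s_1,a_1)$. In these variables the vector field is smooth at $\gamma=0$ for $x>0$. At $\gamma=0$, with the unrewarded edges equal to $1$, it reads

$$\dot x=\tfrac9{10}-x,\qquad \dot u_i=\frac{u_0u_1}{x(u_1+2)}-(u_i-1)\quad(i=0,1).$$

The point $(9/10,3,3)$ is an equilibrium with eigenvalues $-1$, $-1$ and $-1/15$. By the implicit function theorem it persists, and stays stable, for small $\gamma$. It has $\pi(a_1|s_0)=1-O(\gamma)$. ∎

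By Theorem 1, the actual agent started at this equilibrium escapes. In the long run it loses only $(8+o(1))\gamma$ per episode.

### C. Proof of Theorem 1

Fix a small $\zeta>0$ and take $\gamma$ sufficiently small depending on $\zeta$; in particular, $\gamma\le\zeta^2$. The positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on the MDP and on $b$. We write $\ell=\ln(1/\gamma)$.

For $s\in\mathcal S_*$, let $x_*(s)=\mu(s)v_*(s)/\bar T$, which is positive by Conditions 1 and 3. For $r=1,2$, let $\mathcal B_r$ be the set of all $h\ge b$ with

$$|\gamma h(s,\pi_*(s))-x_*(s)|\le r\zeta\quad(s\in\mathcal S_*),\qquad \gamma h(e)\le r\zeta^2\quad(e\in\mathcal D).$$

No condition is placed on the states outside $\mathcal S_*$. The following lemmas are proved in Apps. B, C and D.

**Lemma 3.** *An episode that starts with $h\in\mathcal B_2$ satisfies the following, for $s\in\mathcal S_*$ and $e=(s,a)$.*

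(i) $\mathrm E\,T=\bar T+O(\zeta^2)$ *and* $\mathrm E\,X(s,\pi_*(s))=\bar Tx_*(s)+O(\zeta^2)$.

(ii) $\mathrm E\,W(e)=(1+O(\zeta^2))\,\bar T\,h(e)$.

(iii) $v_*(s)\,\mathrm E\,N(e)=(1+O(\zeta))\,\gamma\bar T\,h(e)$ *if* $e\in\mathcal D$.

(iv) $\displaystyle \mathrm E[v_*(S_0)-G_0]=\sum_{e=(s,a)\in\mathcal D}\Big[\frac{\mu_\rho(s)}{\mu(s)}\,\mathrm E\,Z(e)+O(\zeta^2\gamma h(e))\Big].$

**Lemma 4.** *Starting from $\mathcal B_1$, the chain $h_m$ leaves $\mathcal B_2$ within $K$ episodes with probability at most $CK\exp(-c\zeta^4\gamma^{-1/5})$.*

**Lemma 5.** *There is a $k\le C\ell^3/\gamma$ such that, for every $h_0\ge b$ with $\|h_0\|\le\gamma^{-2}$,*

$$\Pr(h_k\in\mathcal B_1)\ge\exp(-\ell^{\,20n_s+27}).$$

Entering is thus far more likely than leaving. Let $K=\lceil\exp(\ell^{\,20n_s+28})\rceil$. We first deduce that

$$\Pr(h_m\notin\mathcal B_2)\le\gamma^8\qquad\text{for all }m\ge2K.\tag{7}$$

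By Eq. (A4), $\|h_{m-K}\|\le\gamma^{-2}$ except with probability $O(\gamma^9)$. By Eqs. (A1) and (A3), this bound then persists for $K$ episodes, except with probability $CK\exp(-c\gamma^{-1/5})$. These episodes contain $\lfloor K/k\rfloor$ consecutive attempts of the kind described in Lemma 5. The probability that the bound persists and all attempts fail is smaller than any power of $\gamma$. Applying Lemma 4 at the first success proves Eq. (7).

Next, we check that the episodes starting outside $\mathcal B_2$ are negligible. Given $h_m$, the means of $T$, $N(e)$, $|Z(e)|$, $G_0$ and $\gamma W(e)$ are at most $C(1+\gamma\|h_m\|)$. By Eq. (A4), the first $2K$ episodes contribute $O(K/(\gamma M))=o(\gamma)$ to each average. By Eqs. (7) and (A4) and the Cauchy–Schwarz inequality, the later episodes starting outside $\mathcal B_2$ contribute $O(\gamma^4)$. In particular, Lemma 3(i) gives $\langle T\rangle=\bar T+O(\zeta^2)$.

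Now let $e=(s,a)\in\mathcal D$ and $I(e)=\gamma\langle W(e)\rangle$. When we average Eq. (3), its left-hand side telescopes to $O(\gamma^{-2}/M)$. Therefore

$$\langle X(e)\rangle=I(e)-\gamma b\langle T\rangle+o(\gamma).\tag{8}$$

Lemma 3(ii) and (iii) give

$$v_*(s)\langle N(e)\rangle=(1+O(\zeta))\,I(e)+o(\gamma).\tag{9}$$

We have $\langle X(e)\rangle\le q_*(e)\langle N(e)\rangle$ and $q_*(e)<v_*(s)$. For small $\zeta$, Eqs. (8) and (9) therefore imply $I(e)\le C\gamma$. Subtracting Eq. (8) from Eq. (9), the unknown $I(e)$ cancels to leading order:

$$\langle Z(e)\rangle=\gamma b\langle T\rangle+O(\zeta\gamma)+o(\gamma).$$

Since $\zeta$ is arbitrary, this proves Eq. (4).

Finally, we average Lemma 3(iv). By Lemma 3(ii), its error terms contribute $O(\zeta^2\sum_{e\in\mathcal D}I(e))=O(\zeta^2\gamma)$. Hence Eq. (5) follows from Eq. (4). ∎

## V. Conclusion

We have shown that a PS agent with constant damping and no exploration schedule becomes optimal in the long run as its damping tends to zero, for every discount factor. To first order, the remaining shortfall is shared equally among the available deviations. A nearly optimal action is taken more often than a poor one, in just the proportion that makes their costs equal. The suboptimal equilibria of the mean-field equation do not affect this result, because the weights of rarely visited states fluctuate enough to let the agent escape.

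Some questions remain open. Our bound on the waiting time is quasi-polynomial in $1/\gamma$, and we do not claim that it is sharp. The theorem also does not cover ties along the optimal trajectories, policies that never terminate, or replacing glow in MDPs with cycles.

## Appendix A: Elementary bounds

Since every policy terminates, there is no non-empty set of states in which the agent can remain with certainty. We can therefore order the states so that every action leads, with positive probability, to an earlier or a terminal state. Hence, under any strategy and conditionally on any history up to time $t$,

$$\Pr(T>t+j\mid\text{history})\le Ce^{-cj}.\tag{A1}$$

We have $\sum_eg^{(j)}(e)\le j+1$, so the total reinforcement during the first $t$ steps is at most $t^2$. With $d=(1-\gamma)^T$, solving Eq. (2) gives

$$h'(e)=d\,h(e)+(1-d)\,b+\tilde X(e),\qquad d\,X(e)\le\tilde X(e)\le X(e).\tag{A2}$$

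It follows that

$$\|h'\|\le(1-\gamma)\|h\|+C\gamma+T^2.\tag{A3}$$

In particular, an episode with $T\le\gamma^{-1/5}$ preserves the bound $\|h\|\le\gamma^{-2}$. Iterating Eq. (A3) and using Minkowski's inequality, we obtain for every $p\ge1$

$$(\mathrm E\|h_m\|^p)^{1/p}\le(1-\gamma)^m\gamma^{-2}+C_p/\gamma.\tag{A4}$$

Within an episode, $h^{(t)}(e)\ge(1-\gamma)^th(e)$ and $H^{(t)}(s)\le H(s)+t^2$. Thus

$$\pi^{(t)}(a|s)\ge\big(1-\gamma t-t^2/H(s)\big)\,\pi(a|s).\tag{A5}$$

If $v_*(s)=0$, the edges at $s$ are almost surely never reinforced, and the term $t^2/H(s)$ can be omitted.

## Appendix B: One episode near the optimum

Here we prove Lemma 3. For $h\in\mathcal B_2$ and $s\in\mathcal S_*$, we have $\gamma H(s)=(1+O(\zeta))x_*(s)$. By Eq. (A5), whatever the past, the probability of selecting an edge of $\mathcal D$ at time $t$ is at most $C\zeta^2(1+t)^2$. Let $\sigma$ be the first time at which this happens, with $\sigma=\infty$ if it never does. Summing over the value of $\sigma$ and using Eq. (A1), we get

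$$\mathrm E[T^3e^{2\gamma T};\,\sigma<\infty]\le C\zeta^2.\tag{B1}$$

**Part (i).** Couple the episode with an episode of $\pi_*$, so that the two agree until $\sigma$. The bound (B1) also holds for the length of the latter. This proves (i). It also shows that the mean number of visits to $s$ is $\mu(s)+O(\zeta^2)$.

**Part (ii).** Since $|h^{(t)}(e)-h(e)|\le\gamma t\,h(e)+X(e)$,

$$|\mathrm E\,W(e)-h(e)\,\mathrm E\,T|\le C\gamma h(e)+\mathrm E[TX(e)].$$

For $e\in\mathcal D$, the last term is $O(\zeta^2)$ by Eq. (B1), and $h(e)\ge b$. For an optimal edge, it is $O(1)=O(\gamma h(e))$. Both cases give (ii).

**Part (iii).** Let $e\in\mathcal D$, and let $X_{<t}(e)\le T^2\mathbf 1\{\sigma<t\}$ be its reinforcement before time $t$. We have $\pi^{(t)}(e)\le e^{2\gamma t}[h(e)+X_{<t}(e)]/H(s)$. Together with Eq. (A5), this gives

$$|\pi^{(t)}(e)-\pi(e)|\le C\gamma e^{2\gamma t}\big[(1+t)^2\pi(e)+X_{<t}(e)\big].\tag{B2}$$

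Summing over the visits to $s$ and using Eq. (B1) yields

$$\mathrm E\,N(e)=\pi(e)[\mu(s)+O(\zeta^2)]+O(\gamma\zeta^2).$$

Since $\pi(e)=(1+O(\zeta))\gamma h(e)/x_*(s)\ge c\gamma$, this proves (iii).

**Part (iv).** For $e=(s,a)\in\mathcal D$ and $\omega\in\{\rho,1\}$, put

$$D_\omega(e)=\mathrm E\big[\omega^\sigma(v_*(s)-G_\sigma);\ \sigma<\infty,\ e_\sigma=e\big].$$

By the Bellman equation, $\sum_{j<t}\rho^j\lambda_{j+1}+\rho^tv_*(S_t)$ stopped at $\min(\sigma,T)$ is a martingale. Therefore

$$\mathrm E[v_*(S_0)-G_0]=\sum_{e\in\mathcal D}D_\rho(e).\tag{B3}$$

We next show that the return after the first deviation hardly depends on when it occurs. Let $Q(e)$ be the mean return of a fresh episode that starts with the edge $e$ and the weights $h$. Given a history with $\sigma=t$ and $e_t=e$, couple its continuation with this fresh episode.

Before time $t$, the edges at states outside $\mathcal S_*$ have only been damped, and they carry no glow. While the two trajectories agree, these edges receive identical reinforcements, so the two policies outside $\mathcal S_*$ differ by $O(\gamma t)$. Inside $\mathcal S_*$, after $j\geq1$ further steps, both agents follow $\pi_*$ except with probability $O(\zeta^2(1+t+j)^2)$. By Eq. (A1), the conditional mean of $G_t$ is therefore $Q(e)+O(\zeta^2(1+t)^2)$.

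Moreover,

$$\Pr(\sigma\ge t,\,S_t=s)={\Pr}_*(S_t=s)\,\big[1+O(\zeta^2(1+t)^3)\big],$$

and on this event Eq. (B2) holds with $X_{<t}(e)=0$. Summing over $t$, we obtain

$$D_\omega(e)=\pi(e)\big[\mu_\omega(s)\,(v_*(s)-Q(e))+O(\zeta^2)\big].$$

Hence $D_\rho(e)=\frac{\mu_\rho(s)}{\mu(s)}D_1(e)+O(\zeta^2\pi(e))$.

It remains to compare $D_1(e)$ with $\mathrm E\,Z(e)$. Their difference comes from visits to $e$ after $\sigma$, each of which contributes a bounded conditional mean. Given $\sigma=t$, the mean number of such visits is $O(\zeta^2(1+t)^2)$. Also, $\Pr(\sigma=t)\le Ce^{-ct}\sum_{e'\in\mathcal D}\pi(e')$. Thus

$$\mathrm E\,Z(e)-D_1(e)=O\Big(\zeta^2\sum_{e'\in\mathcal D}\pi(e')\Big).$$

Inserting these estimates into Eq. (B3) proves (iv). ∎

## Appendix C: Leaving the neighborhood of the optimum

Here we prove Lemma 4. Let $x=\gamma h$ with $h\in\mathcal B_2$. We combine Eq. (3) with Lemma 3 and with $\mathrm E\,X(e)\le q_*(e)\,\mathrm E\,N(e)$. This gives

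$$\begin{aligned}
\mathrm E[x'(e)-x(e)]&=\gamma\bar T\,[x_*(s)-x(e)+O(\zeta^2)]&&\text{for }e=(s,\pi_*(s)),\ s\in\mathcal S_*,\\
\mathrm E[x'(e)-x(e)]&\le\gamma\bar T\,x(e)\,[q_*(e)/v_*(s)-1+O(\zeta)]+C\gamma^2&&\text{for }e\in\mathcal D.
\end{aligned}$$

The set $\mathcal B_r$ is defined by finitely many constraints $f(h)\le r$, where $f$ is either $\pm[x(s,\pi_*(s))-x_*(s)]/\zeta$ or $x(e)/\zeta^2$. Let $\Delta f=f(h')-f(h)$. If $h\in\mathcal B_2$ and $f(h)>1$, the bounds above give $\mathrm E\,\Delta f\le-c\gamma$. By Eq. (A2), $|\Delta f|\le C\gamma T^2/\zeta^2$ throughout $\mathcal B_2$. Define

$$\phi_m=(\Delta f)_m\,\mathbf 1\{h_m\in\mathcal B_2,\ f(h_m)>1,\ T_m\le\gamma^{-1/5}\}.$$

Then $|\phi_m|\le C\gamma^{3/5}/\zeta^2$. By Eq. (A1), the truncation of $T_m$ changes the conditional mean by only $o(\gamma)$. Hoeffding's lemma now gives $\mathrm E[e^{u\phi_m}\mid\text{past}]\le1$ for $u=c'\zeta^4\gamma^{-1/5}$, with $c'$ a small constant.

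Suppose that the chain leaves $\mathcal B_2$ through the constraint $f$, and that no episode was longer than $\gamma^{-1/5}$. Then the terms $\phi_m$ between the last time with $f\le1$ and the exit sum to at least $1/2$. By the maximal inequality for non-negative supermartingales, this has probability at most $e^{-u/2}$ for each starting index of the sum. A union bound over starting indices, constraints and long episodes completes the proof. ∎

## Appendix D: Reaching the neighborhood of the optimum

Here we prove Lemma 5. We introduce an auxiliary agent that explores slightly more, and show that it reaches $\mathcal B_1$. It differs from the true agent in so few episodes that the true agent imitates it with the required probability.

### 1. Change of measure

Set

$$L=\lceil\ell^2\rceil,\quad \delta=\ell^{-10},\quad \theta=\gamma\,\ell^{\,20n_s+20},\quad k_0=\lceil\ell^2/\gamma\rceil,\quad k=(\lceil\ell\rceil+2)\,k_0.$$

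We divide the $k$ episodes into *blocks* of length $k_0$. Each episode is independently marked with probability $\theta$. The true agent ignores the marks. In a marked episode, the auxiliary agent draws its actions from $(1-\delta)\pi^{(t)}(\cdot|s)+\delta/n_a$. In all other respects it follows Eq. (2). We denote its law and expectation by $\Pr'$ and $\mathrm E'$.

Let $\mathcal G$ be the event that all $k$ episodes have $T\le L$ and that at most $2\theta k$ of them are marked. Then $\Pr'(\mathcal G)\to1$. On $\mathcal G$, Eq. (A3) keeps $\|h_m\|\le\gamma^{-2}$, so every action has probability at least $c\gamma^2$. The likelihood ratio $d\Pr'/d\Pr$ on $\mathcal G$ is therefore at most

$$\exp(C\ell\cdot L\cdot\theta k)\le\exp(C\ell^{\,20n_s+26}).$$

It thus suffices to prove

$${\Pr}'(\mathcal G,\ h_k\in\mathcal B_1)\ge1/2.\tag{D1}$$

Below, "with high probability" means with $\Pr'$-probability $1-o(1)$, uniformly in $h_0$.

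### 2. The relevant weights become large

Let $\mathcal E_+=\{e:q_*(e)>0\}$ and $\mathcal S_+=\{s:v_*(s)>0\}$. Call $h$ *regular* if $\|h\|\le\gamma^{-2}$ and $h(e)\ge\ell^{15}$ for all $e\in\mathcal E_+$.

For each $e\in\mathcal E_+$, some sequence of at most $2n_s$ actions has positive probability of passing through $e$ and then collecting a positive discounted reward. Hence, whatever the past, an episode has $X(e)\ge c$ with probability at least $c\theta\delta^{2n_s}=c\gamma\ell^{20}$.

By the Chernoff bound and a union bound, with high probability every run of $\lceil1/(\gamma L)\rceil$ consecutive episodes contains at least $c\ell^{18}$ such episodes. On $\mathcal G$, such a run lasts at most $2/\gamma$ time steps, so damping reduces its reinforcements by at most a constant factor. Thus, with high probability, $h_m$ is regular for all $k_0\le m\le k$.

From episode $k_0$ on, we stop the process as soon as $h_m$ is not regular or an episode with $T>L$ has been completed. With high probability it is not stopped. All sums below refer to the stopped process.

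### 3. Estimates for one episode

Let $h$ be regular, and write $q=q_\pi$ and $v=v_\pi$. Put $Y(e)=X(e)\mathbf 1\{T\le L\}$ and $y(e)=\mathrm E'\,Y(e)$. Let $Y(s)$ and $y(s)$ be their sums over actions. Let $\nu(s)$ be the mean number of visits to $s$ at times $t<L$. With $\epsilon=2\delta L^2=O(\ell^{-6})$, we claim that

$$(1-\epsilon)\,\nu(s)\pi(a|s)q(s,a)-\gamma^2\ \le\ y(s,a)\ \le\ \nu(s)\,[\pi(a|s)q(s,a)+\epsilon].\tag{D2}$$

By Eq. (A5), every action distribution used at times $t<L$ dominates $(1-2\delta)\pi$. Given a visit to $s$ at time $t$, the law of the trajectory up to time $L$ therefore dominates $1-2\delta L$ times its law under the fixed policy $\pi$. We apply this to the variable $\mathbf 1\{A_t=a,\,T\le L\}\,G_t\in[0,L]$. Its conditional mean under $\pi$ is at most $\pi(a|s)q(s,a)$, and falls short of this value by at most $CLe^{-c(L-t)}$. Multiplying by $\Pr'(S_t=s)\le Ce^{-ct}$ and summing over $t<L$ proves Eq. (D2).

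Define the relative increments

$$R(e)=Y(e)/h(e)\quad(e\in\mathcal E_+),\qquad R(s)=Y(s)/H(s)\quad(s\in\mathcal S_+),$$

and denote their conditional means by $\bar R$. All of them lie in $[0,\delta]$. If $T\le L$, Eq. (A2) can be written as

$$h'=d\,(h+U),\qquad Y\le U\le(1+C\gamma L)\,Y+C\gamma L.$$

Consequently, for $e\in\mathcal E_+$ and $s\in\mathcal S_+$,

$$\begin{aligned}
\ln h'(e)-\ln h(e)&=\ln d+(1+O(\delta))R(e)+O(\gamma\delta),\\
\ln H'(s)-\ln H(s)&=\ln d+(1+O(\delta))R(s)+O(\gamma\delta),
\end{aligned}\tag{D3}$$

where $-2\gamma L\le\ln d\le-\gamma$. The logarithms on the left remain in an interval of length $O(\ell)$, and an episode with $T>L$ has $R=0$. Hence each relative increment satisfies the pathwise bound

$$\sum_mR_m\le C(\ell+\gamma Lk)\le C\ell^5.\tag{D4}$$

This has two consequences.

- **(a)** By Markov's inequality, $\epsilon\sum_m\bar R_m=o(1)$ with high probability.
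- **(b)** Let $V_m$ be determined by the end of episode $m$, with $|V_m|$ at most a constant times the sum of the relative increments of that episode. Then $\mathrm E'\sum_mV_m^2\le C\delta\ell^5=o(1)$. By Doob's inequality, with high probability, replacing the $V_m$ by their conditional means changes their sum by $o(1)$, simultaneously over all intervals of episodes.

### 4. The state values are almost monotone

Let $\pi'$ be the policy after an episode with $T\le L$. Then $\pi'-\pi=O(\delta)$, and

$$\sum_a\pi'(a|s)[q(s,a)-v(s)]=\frac{\sum_aU(s,a)[q(s,a)-v(s)]}{H(s)+\sum_aU(s,a)}.$$

This expression vanishes for $s\notin\mathcal S_+$. For each state $s'$, Eq. (1) therefore gives

$$v_{\pi'}(s')-v(s')=V+O\Big(\delta\sum_{s\in\mathcal S_+}R(s)+\gamma\delta\Big),$$

where

$$V=\sum_{s\in\mathcal S_+}\frac{\Gamma_\pi(s',s)}{H(s)}\sum_aY(s,a)\,[q(s,a)-v(s)].$$

To bound $\mathrm E'V$, write $y(s,a)=\nu(s)\pi(a|s)q(s,a)+r(s,a)$. The first term contributes $\nu(s)$ times the variance of $q(s,\cdot)$ under $\pi(\cdot|s)$, which is non-negative. For the remainder, Eq. (D2) and $q\ge0$ give

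$$r(s,a)[q(s,a)-v(s)]\ge\begin{cases}-C[\epsilon\,\nu(s)\pi(a|s)q(s,a)+\gamma^2],&q(s,a)\ge v(s),\\ -\epsilon\,\nu(s)v(s),&q(s,a)<v(s).\end{cases}$$

Equation (D2) also gives $\nu(s)v(s)\le2y(s)+C\gamma^2$. Hence

$$\mathrm E'V\ge-C\epsilon\sum_{s\in\mathcal S_+}\bar R(s)-C\gamma^2.$$

We now sum over episodes and use Eq. (D4), (a) and (b). With high probability,

$$v_{\pi_{m'}}(s')\ge v_{\pi_m}(s')-o(1)\qquad\text{for all }s'\text{ and all }k_0\le m\le m'\le k.\tag{D5}$$

### 5. The policy becomes almost optimal

We work on the high-probability events found so far. The values are bounded. Among the $\lceil\ell\rceil$ blocks other than the first and the last, there is therefore one over which $\sum_sv_{\pi_m}(s)$ increases by at most $C/\ell$. By Eq. (D5), all state values, and hence all action values, are constant up to $o(1)$ within this block.

Fix $\xi>0$. Suppose that some edge $e=(s,a)$ has $q(e)-v(s)\ge2\xi$ at the start of the block. Then $e\in\mathcal E_+$, and $q(e)-v(s)\ge\xi$ throughout the block. Since $\pi(e)/h(e)=1/H(s)$ and $y(s)\le C\nu(s)$, Eq. (D2) gives

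$$\bar R(e)-\bar R(s)\ge\frac{\xi\,\nu(s)}{2H(s)}-\gamma^2\ge c\,\xi\,\bar R(s)-\gamma^2.$$

Summing the second line of Eq. (D3) over the block, with $\ln d\le-\gamma$, gives $\sum_mR_m(s)\ge\ell^2/2$. Now subtract the second line of Eq. (D3) from the first, sum over the block, and use Eq. (D4) and (b). We find that $\ln\pi(e)$ increases by at least $c\xi\ell^2-o(1)$. This is impossible for small $\gamma$, because $b\gamma^2\le\pi(e)\le1$.

Thus $q(s,a)-v(s)<2\xi$ for all edges at the start of the block. Equation (1) with $\pi'=\pi_*$ yields $v\ge v_*-C\xi$ at that time. By Eq. (D5), this bound persists, with a larger constant, up to episode $k$. Moreover,

$$v_*(s)-v_\pi(s)\ge\sum_a\pi(a|s)\,[v_*(s)-q_*(s,a)].$$

By Condition 3, with high probability we therefore have

$$\pi_m(e)\le C\xi\qquad\text{for all }e\in\mathcal D,\text{ throughout the last block.}\tag{D6}$$

### 6. The weights enter $\mathcal B_1$

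In the last block, we also stop the process if Eq. (D6) fails. For an edge $e$ at a state $s\in\mathcal S_*$, put $\bar x(e)=x_*(s)$ if $e$ is optimal and $\bar x(e)=0$ otherwise. Before the process is stopped, each of the first $L$ steps of an episode is a deviation with probability $O(\xi)$. The coupling with $\pi_*$ used in App. B then gives

$$\mathrm E'[T;\,T\le L]=\bar T+O(\xi),\qquad y(e)=\bar T\,\bar x(e)+O(\xi).$$

Let $z=\gamma h(e)-\bar x(e)$. If $T\le L$, Eq. (A2) gives

$$z'=d\,z+\gamma F,\qquad F=Y(e)-T\bar x(e)+O(\gamma L^3).$$

Here $|F|\le CL^2$ and $\mathrm E'[d\,F;\,T\le L]=O(\xi)$. Hence

$$\mathrm E'[z'^2;\,T\le L]\le(1-\gamma)^2z^2+C\gamma\xi|z|+C\gamma^2L^4\le(1-\gamma)z^2+C\gamma\xi^2.$$

Iterating over the last block, starting from $|z|\le C/\gamma$, we obtain

$$\mathrm E'[z_k^2;\ \text{not stopped}]\le C\gamma^{-2}e^{-\ell^2}+C\xi^2.$$

Choose $\xi$ to be a sufficiently small constant multiple of $\zeta^2$. By Markov's inequality, with probability at least $3/4-o(1)$, all edges at states of $\mathcal S_*$ satisfy $|z_k|\le\zeta^2$, and so $h_k\in\mathcal B_1$. This proves Eq. (D1), and with it Lemma 5. ∎
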